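# SMOTE Without Lines: Generic Reconstruction from Interpolation Weights That Reach the Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Known reconstruction attacks on SMOTE search for synthetic records that lie on a common line. We show that the leakage does not depend on lines. Consider a generator that outputs random convex combinations of $n$ records. Suppose that it picks its weight law, by any data-dependent rule, from a known countable family, and that the weights can come arbitrarily close to each record. We prove that **if a single column of the table avoids a set of measure zero, then the output distribution determines the whole table**, among all tables with at most $n$ rows. The dimension, the number of records mixed, the shape of the weight law and the other columns are unrestricted, and any known independent noise may be added. Examples show that the assumptions cannot be dropped.

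We then quantify the leakage in fixed dimension, for i.i.d. records with a density bounded above and below on a cube. Against nearest-neighbor interpolators whose weight density is smooth and positive at the vertices, an explicit attack locates almost all records using a number $r$ of outputs per record that does not depend on $n$. It tolerates Gaussian noise of order $\sqrt{\log r}$ times the spacing between records. Conversely, for large $n$, noise of order $(\log r)^{1/2+1/d}$ spacings brings the recall of every attack close to that of blind guessing.

## 1 Introduction

SMOTE [6] creates a synthetic record by picking a random point on the segment between two neighboring real records. Ganev et al. [10] showed that this exposes the real data. Their attack, ReconSMOTE, finds lines through three or more outputs and intersects them. They concluded that leakage is inherent in SMOTE's interpolation.

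**Lines and Regions.** That attack leaves open how far the conclusion extends. It needs almost exact collinearity, and in the experiments of [10] it recovers nothing once noise of size $10^{-3}$ is added. Its authors also expect it to fail on variants that sample from regions, and they leave attacks and defenses for those variants as future work. A designer could therefore hope to repair SMOTE by mixing many records at once, reshaping the weights, or adding noise.

The hope is reasonable. When more records are mixed than there are features, the outputs fill overlapping solid regions. Most records lie deep inside the cloud, and nothing need mark their positions visibly.

**Roadmap.** We treat all weight distributions at once.

- **Identification (Theorem 1).** Suppose the generator uses a known countable family of weight laws, each of which can come arbitrarily close to every record. If one column is generic, the true table is the only table with at most $n$ rows that explains the output distribution. This holds under any known additive independent noise. For finite families and noise with all moments, $m$ outputs give error $O_P(m^{-1/2})$ (Corollary 1).
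- **Attack (Theorem 2).** Take i.i.d. data in fixed dimension, with a density bounded above and below on a cube, and smooth nearest-neighbor weights that are positive at the vertices. Without noise, $\mathrm{poly}(1/\varepsilon)$ outputs per record suffice to locate all but an $\varepsilon$ fraction of the records to within $\varepsilon$ spacings. For fixed $\varepsilon$, the attack tolerates Gaussian noise of order $\sqrt{\log r}$ spacings.
- **Defense (Theorem 3).** In the same data model, with $n$ large, Gaussian noise of order $(\log r)^{1/2+1/d}$ spacings stops reconstruction for every generator that samples inside the cube.

Theorem 1 is the main result. In a single real column only two records are extreme, and the boundary of the output distribution reveals only those two. However, the moments of the output are polynomials in the column, so we may continue the column into the complex plane. There, every record can be made extreme. We show that a record identified in this way stays identified on returning to the real line.

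**Implications.**

1. Replacing segments by simplices, increasing the number of neighbors, or reshaping the weights does not remove the records from the output distribution, as long as our assumptions hold.
2. One continuous feature exposes all features that are interpolated with it, including discrete ones.
3. Protection by noise depends on the size of the release. In our data model, the noise required grows as a power of $\log r$.

## 2 Preliminaries

**Notation.** The real minority records are the rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$. The release has $m$ records, and $r=m/n$. Balancing a dataset with imbalance ratio $r+1$ gives this value of $r$. We write $\Delta_n$ for the probability simplex and $e_1,\dots,e_n$ for its vertices. The product $w\cdot z=\sum_j w_jz_j$ is bilinear, also for complex vectors.

**Interpolators.** A *weight law of length $n$* is a compactly supported probability measure $\nu$ on $\mathbb R^n$. For $W\sim\nu$, let $P_{\nu,X}$ be the law of
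$$X^\top W=\sum_i W_ix_i .$$
An *interpolator* consists of a family $\mathcal W$ of weight laws and a rule that selects one of them for each dataset. The release consists of $m$ independent draws from $P_{\nu,X}*Q$, where $Q$ is the law of the added noise. Taking $Q=\delta_0$ means no noise.

The law $\nu$ describes all the randomness of the interpolation: the seed, the neighbors and the coefficients. For SMOTE, it is a mixture of uniform laws on edges of $\Delta_n$, and $\mathcal W$ has one member for each neighbor graph. Records that always receive weight zero are discarded and are not counted in $n$.

**Privacy Attacks.** A reconstruction attack sees the release and returns a list of points. Its *recall at radius $\varepsilon$* is the fraction of real records within distance $\varepsilon$ of the list. A listed point is *false* if it has no real record within $\varepsilon$.

## 3 Related Work

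The closest work is [10]. Lautraite et al. [19] evaluate membership, linkage and reconstruction attacks on generators that combine neighboring records. Their reconstruction attack extends ReconSMOTE to a two-neighbor version of the Avatar method, and it still intersects lines. Attacks on InstaHide [4, 7] recover high-dimensional images from mixtures of a few images.

Recovering points from the law of their random combinations has been studied for special weights. For uniform or polynomial densities on a polytope, explicit formulas recover the vertices from moments [13, 18]. Do et al. [8] treat Dirichlet weights through moment tensors. Chakraborty and Nguyen [5] identify mixtures of measures on low-dimensional affine spaces, under a separation condition on the supports. For independent weights, the question goes back to Marcinkiewicz [20] and continues in overcomplete independent component analysis [23]. Theorem 1 needs no formula for the moments, no independence, no smoothness and no separation. To our knowledge it is new even for $d=1$.

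We borrow several tools. The strategy of showing that a generic ambiguity must be linear is used in unlabeled rigidity [12]. Lemma 2 is a version of known results on the growth of Fourier–Laplace transforms (see [16, Ch. 16]), and we prove it directly. Lemma 3 is an asymptotic form of Brion's vertex formula [2]. Theorem 3 combines moment matching for Gaussian mixtures [11, 24] with the covering bound on mutual information [25].

## 4 Privacy Attacks vs. Interpolation

### 4.1 Adversarial Model

**Assumptions.** The adversary sees one release and knows $\mathcal W$ and $Q$. It does not know which weight law was selected, so it does not know the neighbor graph. It has no auxiliary records.

**Objectives.** The adversary aims to recover the rows of $X$, in any order.

**Generator and Data Assumptions.**

**Assumption 1 (Countably many laws).** *The family $\mathcal W$ is countable.*

**Assumption 2 (Reaching weights).** *Every $\nu\in\mathcal W$ of length $n$ is supported in $\Delta_n$, and its support contains $e_1,\dots,e_n$.*

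**Assumption 3 (One continuous column).** *The first column of $X$ is drawn from a distribution with a density on $\mathbb R^n$.*

Assumption 1 lets the weights depend on any discrete information, such as neighbor graphs, cluster labels and counts of nearby majority records. Assumption 2 sets no lower bound on the probability of landing near a record, and does not require that a record is ever copied. Both hold for SMOTE with any number of neighbors, Borderline-SMOTE1 [14], ADASYN [15], mixup [26] and Simplicial SMOTE [17], viewed as i.i.d. samplers.

We prove the theorem under a condition weaker than Assumption 2. Call a weight law of length $n$ **polyhedral** if the convex hull of its support is a polytope whose vertices span $\mathbb R^n$. These vertices belong to the support, and we call them the vertices of the law. Reaching laws are polyhedral.

### 4.2 Identification Attack

**Theorem 1 (One generic column determines the table).** *Let $\mathcal W$ be a countable family of polyhedral weight laws. For each $n$ there is a Lebesgue-null set $E_n\subset\mathbb R^n$ with the following property.*

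*Let $d\ge1$, let $Q$ be any probability law on $\mathbb R^d$, and let $X\in\mathbb R^{n\times d}$ have its first column outside $E_n$. Let $\nu,\nu'\in\mathcal W$ have lengths $n$ and $n'\le n$. If $X'\in\mathbb R^{n'\times d}$ satisfies*
$$P_{\nu,X}*Q=P_{\nu',X'}*Q,$$
*then $n'=n$ and $X'=gX$, where $g$ is an invertible matrix such that $g^\top W'\sim\nu$ when $W'\sim\nu'$. For each pair $\nu,\nu'$ there are only finitely many such matrices.*

*Under Assumption 2, $g$ is a permutation matrix, so $X'$ and $X$ have the same rows. If $\mathcal W$ is finite, $E_n$ lies in the zero set of a nonzero polynomial.*

Under Assumptions 1–3, the real table is therefore almost surely the unique smallest explanation of the output distribution, up to row order. This remains true if the rule discards some records, since each of the finitely many subvectors of the column has a density.

For a weight law $\nu$ and $a\in\mathbb C^n$, define
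$$M_p(a)=\mathbb E\,(W\cdot a)^p,\qquad F(a)=\mathbb E\,e^{W\cdot a}=\sum_{p\ge0}\frac{M_p(a)}{p!}.$$
Each $M_p$ is a homogeneous polynomial of degree $p$, and
$$\nabla M_p(a)=p\,\mathbb E\big[(W\cdot a)^{p-1}W\big].\tag{1}$$

The first lemma shows that the moments of one column determine that column locally.

**Lemma 1.** *If $\nu$ is polyhedral, there are $p_1,\dots,p_n\geq1$ such that the polynomial $\det\big(\nabla M_{p_1}(a),\dots,\nabla M_{p_n}(a)\big)$ is not identically zero.*

We fix such exponents and call $a\in\mathbb C^n$ *regular* if this determinant is nonzero at $a$.

*Proof.* For real $a$, let $T(a)$ be the span of all the vectors $\nabla M_p(a)$. By (1), it contains $\mathbb E[f(W\cdot a)W]$ for every polynomial $f$. Since $T(a)$ is closed and $W$ is bounded, the same holds for every continuous $f$.

Fix a vertex $v$ of $\nu$. The set $C_v$ of real $a$ for which $v$ is the unique maximizer of $w\cdot a$ over the polytope is open and nonempty. For $a\in C_v$ and $\eta>0$, put $f_\eta(u)=\max(u-v\cdot a+\eta,\,0)$. Then $\mathbb E f_\eta(W\cdot a)>0$, because $v$ is in the support. The vector
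$$\frac{\mathbb E[f_\eta(W\cdot a)W]}{\mathbb E f_\eta(W\cdot a)}\in T(a)$$
is an average of points of the polytope with $w\cdot a>v\cdot a-\eta$. It tends to $v$ as $\eta\to0$. Hence $v\in T(a)$ for all $a\in C_v$.

Let $\ell=\max_a\dim T(a)$, and choose $p_1,\dots,p_\ell$ whose gradients are independent at some point. They are then independent on a dense open set $U$, and they span $T(a)$ there. So the polynomial identity
$$v\wedge\nabla M_{p_1}(a)\wedge\dots\wedge\nabla M_{p_\ell}(a)=0$$
holds on the nonempty open set $U\cap C_v$, and therefore for all $a$. Thus, for $a\in U$, the space $T(a)$ contains every vertex. The vertices span $\mathbb R^n$, so $\ell=n$. ∎

The second lemma shows that the moments still detect the extreme vertex when the column is complex. This needs proof because the integral defining $F$ then oscillates.

**Lemma 2.** *If $\nu$ is polyhedral, then for almost every $z\in\mathbb C^n$,*
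$$\limsup_{t\to\infty,\ t\in\mathbb N}\ \frac1t\log|F(tz)|=\max_{v}\ \operatorname{Re}(v\cdot z),$$
*where $v$ ranges over the vertices of $\nu$.*

*Proof.* The convex open sets $\Omega_v=\{z:\operatorname{Re}z\in C_v\}$ cover $\mathbb C^n$ up to a null set. On $\Omega_v$, the function
$$u_t(z)=\tfrac1t\log|F(tz)|-\operatorname{Re}(v\cdot z)$$
is subharmonic and nonpositive. At a real point $a\in C_v$, for every $\eta>0$,
$$F(ta)\ge e^{t(v\cdot a-\eta)}\Pr(W\cdot a>v\cdot a-\eta).$$
The last probability is positive, so $u_t(a)\to0$.

Let $O\subset\Omega_v$ be the open set of points that have a neighborhood on which $u_t\to0$ in $L^1$. The average of $u_t$ over a small ball centered at $a$ lies between $u_t(a)$ and $0$. Hence $a\in O$.

Next, let $z\in\Omega_v$ be a limit point of $O$, and choose $b>0$ with $B(z,4b)\subset\Omega_v$. There is a ball inside $B(z,b)$ on which $u_t\to0$ in $L^1$. We can pick points $z_t$ in that ball with $u_t(z_t)\to0$. The average of $u_t$ over $B(z_t,2b)$ lies between $u_t(z_t)$ and $0$, and this ball contains $B(z,b)$. Hence $z\in O$.

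Since $\Omega_v$ is connected, $O=\Omega_v$. A subsequence of $u_t$ then tends to $0$ almost everywhere on $\Omega_v$. Together with $u_t\le0$, this proves the lemma. ∎

*Proof of Theorem 1.* It suffices to find, for each pair $\nu,\nu'$, an exceptional set contained in the zero set of a nonzero polynomial. We then take the union over pairs. Primes denote quantities attached to $\nu'$. We use standard facts about irreducible complex varieties [21].

**Step 1: removing the noise.** The characteristic function of $Q$ is nonzero near the origin. So those of $P_{\nu,X}$ and $P_{\nu',X'}$ agree near the origin. Both are entire, and hence $P_{\nu,X}=P_{\nu',X'}$. In particular, the first columns of $X$ and $X'$ form a point of the algebraic set
$$Z=\{(a,a')\in\mathbb C^n\times\mathbb C^{n'}:\ M_p(a)=M'_p(a')\text{ for all }p\ge1\}.$$

The equations are homogeneous. Each of the finitely many irreducible components of $Z$ is therefore a cone and contains the origin. Some components may project into proper algebraic subsets of $\mathbb C^n$. We put the real points of those subsets, and all nonregular real points, into the exceptional set. It remains to study a component $Z_0$ whose projection to $\mathbb C^n$ is Zariski dense.

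**Step 2: the competitor is also generic.** We have $\dim Z_0\ge n$. Consider a smooth point $(a,a')$ of $Z_0$ with $a$ regular. Every tangent vector $(b,b')$ there satisfies
$$\nabla M_p(a)\cdot b=\nabla M'_p(a')\cdot b'\quad\text{for all }p.$$
So $b'=0$ forces $b=0$, and the projection to $\mathbb C^{n'}$ is an immersion at this point. This gives $\dim Z_0\le n'\le n$, and hence $\dim Z_0=n'=n$.

By generic smoothness, both projections are local biholomorphisms on a nonempty Zariski-open set $Z_0^\circ\subset Z_0$. By Chevalley's theorem, the first projection of $Z_0^\circ$ contains a nonempty Zariski-open subset of $\mathbb C^n$. It therefore meets every $\Omega_v$.

**Step 3: matching the vertices.** Fix a vertex $v$ of $\nu$. By Step 2, there is a ball $U\subset\Omega_v$ and a biholomorphism $\Phi$ from $U$ onto an open subset of $\mathbb C^n$ whose graph lies in $Z_0$. Summing the moments gives
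$$F(ta)=F'(t\Phi(a))\qquad(a\in U,\ t\in\mathbb N).$$
The preimage of a null set under $\Phi$ is null, so Lemma 2 applies to both sides. For almost every $a\in U$,
$$\operatorname{Re}(v\cdot a)=\max_{v'}\operatorname{Re}\big(v'\cdot\Phi(a)\big).$$

There are finitely many vertices $v'$. For one of them, the holomorphic function $v\cdot a-v'\cdot\Phi(a)$ has real part zero on a set of positive measure. The real part is real analytic, so it vanishes on $U$, and the function is constant there.

The graph of $\Phi$ is Zariski dense in the irreducible variety $Z_0$. Hence the linear function $v\cdot a-v'\cdot a'$ is constant on all of $Z_0$. Since $Z_0$ contains the origin,
$$v\cdot a=v'\cdot a'\quad\text{on }Z_0.\tag{2}$$
Identity (2) holds in particular at the real points of $Z_0$, including those where $v$ is not extreme.

**Step 4: the ambiguity is linear.** Apply (2) to $n$ linearly independent vertices of $\nu$. We get $Va=V'a'$ on $Z_0$, where $V$ and $V'$ are real $n\times n$ matrices and $V$ is invertible. The vectors $a$ that occur are dense in $\mathbb C^n$, so $V'$ is also invertible. Thus $a'=ga$ on $Z_0$, with $g=(V')^{-1}V$.

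It follows that $M_p(a)=M'_p(ga)$ identically. The bounded random vectors $W$ and $g^\top W'$ then have the same moments, and so the same law. Hence $g^\top$ maps the vertices of $\nu'$ onto those of $\nu$, which leaves finitely many possibilities for $g$. Under Assumption 2, both vertex sets are $\{e_1,\dots,e_n\}$, and $g$ is a permutation matrix.

**Step 5: the other columns.** Put $X''=g^{-1}X'$. It has the same first column $a$ as $X$, and
$$P_{\nu,X''}=P_{\nu',X'}=P_{\nu,X}.$$
Let $b$ and $b''$ be any other corresponding columns of $X$ and $X''$. Comparing mixed moments gives
$$\mathbb E\big[(W\cdot a)^{p-1}\,W\cdot(b-b'')\big]=0\qquad(p\ge1).\tag{3}$$
By (1) and the regularity of $a$, we get $b=b''$. So $X'=gX$. ∎

The theorem gives an attack on a finite release.

> **Algorithm 1: MomentFit**
>
> **Input:** the release, a finite family $\mathcal W$ of laws of length $n$, the noise law $Q$, and an order $D$.
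>
> 1. Compute the empirical moments of the release up to order $D$.
> 2. Solve the triangular linear system that removes the moments of $Q$.
> 3. Return the table $\hat X$ of a pair $(\hat\nu,\hat X)$ whose moments up to order $D$ are closest to the result in Euclidean distance.

**Corollary 1.** *Let $\mathcal W$ be a finite family of reaching laws of length $n$, and let $Q$ have finite moments of all orders. There is a $D=D(\mathcal W,d)$ such that, for every $X$ with first column outside $E_n$, MomentFit recovers $X$ up to row order with error $O_P(m^{-1/2})$. The implied constant depends on $X$, $\mathcal W$ and $Q$.*

*Proof.* By Hilbert's basis theorem, for large $D$, equality of the moments up to order $D$ implies equality of all moments, for every pair of laws in $\mathcal W$. We also take $D$ to be at least all the exponents fixed in Lemma 1. Lines 1–2 estimate the true moments with error $O_P(m^{-1/2})$. The fitted moments are within twice that error of the truth.

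The map from $(\nu',X')$ to these moments is proper, because the support of $\nu'$ spans $\mathbb R^n$ and so $\mathbb E|X'^\top W'|^2\ge c\|X'\|^2$. By Theorem 1, its fiber over the truth consists of relabelings of $(\nu,X)$.

At each of these finitely many points the map is an immersion. Indeed, a tangent vector that fixes the moments has first column zero by regularity, and then has all columns zero by the argument of (3). So a small error in the moments gives a proportionally small error in the table. ∎

**Remarks.** The other columns may be integer-valued, one-hot encoded or chosen adversarially. They only have to be interpolated with the same weights and not rounded afterwards. Under Assumption 2, the theorem also identifies $\nu$ up to relabeling, which for SMOTE reveals the pairs of neighbors. For finite $\mathcal W$, a column of independent uniform draws from $N$ values lies in $E_n$ with probability $O_{\mathcal W}(1/N)$, by the Schwartz–Zippel lemma.

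### 4.3 Local Reconstruction Attack

MomentFit is not efficient, and its error constant is not explicit. We now give a quantitative attack under additional assumptions.

**Data model.** The records are i.i.d. on the cube $[0,n^{1/d}]^d$, with a density between $1/(\lambda n)$ and $\lambda/n$ for some $\lambda\geq 1$. In these units the spacing between neighboring records has order one.

**Generator.** Fix $2\le s\le k+1\le n$. The generator picks a uniform seed and then a uniform ordered choice of $s-1$ of its $k$ nearest neighbors. We call the resulting ordered list of $s$ records a *tuple*. The generator mixes the tuple with weights drawn from a density $\rho$ on $\Delta_s$, and adds $N(0,\sigma^2I)$ noise. We assume that $\rho$ is $C^s$ on the closed simplex and positive at its vertices.

SMOTE is the case of $s=2$ and constant $\rho$. For $s>d$, the outputs fill solid regions even without noise.

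Fix a smooth function $0\le\psi\le1$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. Fix a Schwartz function $\chi$ with integral $1$ whose Fourier transform is supported in the unit ball. For parameters $h,t,B$, put
$$\varphi(y)=t^{s-1}\psi(y/h)\,e^{\mathrm ity_1},\qquad \varphi_B=\varphi*\big(B^d\chi(B\,\cdot)\big),\qquad \widehat{\varphi^\sharp}(\xi)=\widehat{\varphi_B}(\xi)\,e^{\sigma^2|\xi|^2/2}.$$
Then $\varphi^\sharp*N(0,\sigma^2I)=\varphi_B$. When $\sigma=0$, we simply take $\varphi^\sharp=\varphi_B=\varphi$.

> **Algorithm 2: VertexScan**
>
> **Input:** outputs $y_1,\dots,y_m$ and parameters $h,t,B,\tau$.
>
> 1. Lay a uniformly shifted grid of mesh $h/(2\sqrt d)$ over $[-1,n^{1/d}+1]^d$.
> 2. At each grid point $z$, compute $S(z)=r^{-1}\sum_l\varphi^\sharp(y_l-z)$.
> 3. Flag $z$ if $|S(z)|>\tau$.
> 4. Return a maximal set of flagged points with pairwise distances greater than $2h$.

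The statistic is a windowed Fourier coefficient at high frequency. For a smooth density on a simplex, the leading contribution to such a coefficient comes only from the vertices.

**Complexity.** For fixed $d$ and $\sigma=0$, each output affects $O(1)$ grid points. The attack then takes $O(m+nh^{-d})$ arithmetic operations. With noise, direct evaluation takes $O(mnh^{-d})$ evaluations of $\varphi^\sharp$.

**Accuracy Analysis.** In this subsection, $c$ and $C$ denote positive constants that depend only on $d,k,s,\rho,\lambda$ and the fixed functions $\psi,\chi$.

**Theorem 2 (Reconstruction with $r$ independent of $n$).** *Assume the data model and generator above. For every $\varepsilon\in(0,1/2)$ there are parameters, with $h=c\varepsilon$, such that if*
$$r\ \ge\ C\varepsilon^{-C}\exp\big(C\sigma^2\varepsilon^{-C}\big),$$
*then VertexScan has expected recall at least $1-\varepsilon$ at radius $\varepsilon$. In expectation it returns at most $(1+\varepsilon)n$ points, of which at most $\varepsilon n$ are false.*

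We use the following expansion, proved in Appendix A. Here $dw$ is Lebesgue measure in any $s-1$ of the coordinates.

**Lemma 3.** *Let $a\in\mathbb R^s$ satisfy $|a_j-a_l|\ge\gamma>0$ for $j\ne l$. For $G\in C^s(\Delta_s)$ and $t>0$,*
$$\int_{\Delta_s}G(w)\,e^{\mathrm it\,a\cdot w}\,dw=\sum_{j=1}^s\frac{G(e_j)\,e^{\mathrm ita_j}}{\prod_{l\ne j}\mathrm it(a_j-a_l)}+O_s\big(\|G\|_{C^s}(t\gamma)^{-s}\big).$$

*Proof of Theorem 2.* Let $a_j$ be the first coordinate of $x_j$. Let $\pi=(k-s+1)!/k!$, so that each tuple is drawn with probability $\pi/n$. Let $\mu$ be $n$ times the noiseless output law. Given the data and the grid, $S(z)$ has mean $\int\varphi_B(y-z)\,d\mu(y)$.

For a tuple $I$ containing $j$, let $\rho_{I,j}>0$ be the value of $\rho$ at the vertex corresponding to $j$. Define
$$\kappa_j=\pi\sum_{I\ni j}\frac{\rho_{I,j}}{\prod_{l\in I\setminus j}(a_j-a_l)},\qquad A(z)=\mathrm i^{1-s}\sum_j\kappa_j\,\psi\Big(\frac{x_j-z}{h}\Big)e^{\mathrm it(a_j-z_1)}.$$

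Call a grid point *inaccurate* if $|S(z)-A(z)|>\tau$. Call a record *crowded* if another record lies within $2h$ of it, and *weak* if $|\kappa_j|\le2\tau$.

A flagged point with no record within $h$ is inaccurate, since $A(z)=0$ there. Each record is within $h$ of at most one returned point. If a record is neither crowded nor weak, its nearest grid point has $|A(z)|=|\kappa_j|>2\tau$. That point is therefore flagged or inaccurate, and distinct uncrowded records give distinct points. If it is flagged, some returned point lies within $3h$ of the record.

So it suffices to take $3h\le\varepsilon$ and to bound the expected numbers of crowded records, weak records and inaccurate points by $\varepsilon n/3$ each. The expected number of crowded records is at most $Ch^dn$, so $h=c\varepsilon$ handles them.

We use two facts about neighbors. First, each record lies in at most $C$ tuples, because it is among the $k$ nearest neighbors of at most $C$ other records (Stone's lemma [22]). Second, the distance from a record to its $k$th neighbor exceeds $u$ with probability at most $Ce^{-cu}$. This follows from a binomial tail bound and the lower bound on the density. Fix $D\ge1$, and call a tuple *long* if its diameter exceeds $D$.

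**Weak records.** In expectation, at most $Cne^{-cD}$ records lie in a long tuple. For any other record $j$, let $J$ be the set of other records that share a tuple with it. Then $|J|\le C$, and all these records lie within $D$ of $x_j$.

The quantity $\kappa_j\prod_{l\in J}(a_j-a_l)$ is a homogeneous polynomial $p$ in the differences $a_j-a_l$. Its monomials have positive coefficients, so $p\ne0$. Moreover, $p$ belongs to a finite list that does not depend on $n$. If $j$ is weak, then $|p|\le2\tau D^{|J|}$.

For a fixed nonzero polynomial, the subset of the unit cube on which $|p|\le\eta$ has volume at most $C\eta^c$ [3]. Rescale this bound, and take a union bound over the finite list and the at most $n^{|J|}$ ordered choices of $J$. Each member of $J$ has density at most $\lambda/n$. The expected number of weak records is therefore at most
$$Cn\big(e^{-cD}+D^C\tau^c\big).\tag{4}$$

**Inaccurate points.** We split $S-A$ into three errors and count the grid points at which one of them exceeds $\tau/3$. We take $t\ge1/h\ge1$.

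*(i) Expansion error.* The difference $\int\varphi(y-z)\,d\mu(y)-A(z)$ is a sum over tuples. The term for $I$ vanishes unless $z$ is within $h$ of the convex hull of $I$. This leaves at most $C((1+\operatorname{diam}I)/h)^d$ grid points for each tuple.

Long tuples affect at most $Cnh^{-d}e^{-cD}$ grid points in expectation. The expected number of pairs of records within distance $D$ whose first coordinates differ by less than $\gamma$ is at most $CnD^{d-1}\gamma$. So the remaining tuples that contain such a pair affect at most $Cnh^{-d}D^{2d-1}\gamma$ grid points in expectation.

For every other tuple, apply Lemma 3 to
$$G(w)=\rho(w)\,\psi\Big(\frac{\sum_lw_lx_{I_l}-z}{h}\Big),\qquad \|G\|_{C^s}\le C(D/h)^s.$$
The term for this tuple is at most $C(D/(h\gamma))^s/t$ in modulus. Sum over tuples and grid points, and apply Markov's inequality. These terms add up to more than $\tau/3$ at no more than $Cn(D/h)^d(D/(h\gamma))^s/(t\tau)$ grid points.

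*(ii) Smoothing error.* Averaging over the random shift bounds a sum of nonnegative terms over the grid by $Ch^{-d}$ times the corresponding integral over $z$. We have
$$\|\varphi_B-\varphi\|_1\le C\|\nabla\varphi\|_1/B\le Ct^s/B,$$
and $\mu$ has mass $n$. So replacing $\varphi$ by $\varphi_B$ causes an error above $\tau/3$ at no more than $Cnh^{-d}t^s/(B\tau)$ grid points in expectation.

*(iii) Sampling error.* By independence of the outputs and Plancherel's theorem,
$$\int\operatorname{Var}(S(z)\mid X)\,dz\le\frac{m}{r^2}\|\varphi^\sharp\|_2^2\le\frac{Cn}{r}\,t^{2s}e^{\sigma^2B^2}.$$
Chebyshev's inequality then bounds the expected number of affected grid points.

Altogether, the expected number of inaccurate points is at most
$$\frac{Cn}{h^d}\left[e^{-cD}+D^{2d-1}\gamma+\frac{D^{d+s}}{(h\gamma)^s\,t\tau}+\frac{t^s}{B\tau}+\frac{t^{2s}e^{\sigma^2B^2}}{r\tau^2}\right].\tag{5}$$

Take $D=C/\varepsilon$. Then choose $\tau,\gamma,t,B$, in this order, each as a constant times a power of $\varepsilon$. We can make (4) at most $\varepsilon n/3$, and the first four terms of (5) together at most $\varepsilon n/6$. The hypothesis on $r$ makes the last term at most $\varepsilon n/6$. ∎

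## 5 Noise as a Defense

For fixed $\varepsilon$ and large $r$, Theorem 2 tolerates $\sigma\le c_\varepsilon\sqrt{\log r}$. Slightly more noise defeats every attack, whatever the generator. Let $\omega_d$ be the volume of the unit ball.

**Theorem 3 (Enough noise stops reconstruction).** *Assume the data model of Section 4.3. Let $P_X$ be any probability law on the cube, depending on the data in any measurable way. Let the release $Y$ consist of $m=rn$ independent draws from $P_X*N(0,\sigma^2I)$, with $r\ge1$. For $\delta\in(0,1/2)$, put $J=\lceil\log(32r/\delta)\rceil$. There is a constant $C_d$ such that if*
$$\sigma\ge C_d\,\delta^{-1/d}J^{1/2+1/d}\qquad\text{and}\qquad n\ge C_d\,\delta^{-1}J^{d+1},$$
*then $I(X;Y)\le\delta n$. Consequently, an attack that returns at most $2n$ points in expectation has expected recall at radius $\varepsilon$ at most*
$$2\lambda\omega_d\,\varepsilon^d+\sqrt{\delta/2}.$$

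The proof is in Appendix B. The first term bounds the recall of a list chosen without seeing the release.

For the generators of Section 4.3, at fixed small $\varepsilon$ and $\delta$, Theorems 2 and 3 locate the critical noise level within a factor of order $(\log r)^{1/d}$. The defense is consistent with Theorem 1, which concerns the limit $m\to\infty$ at a fixed noise level.

## 6 Reconstruction with Relaxed Assumptions

We now examine the hypotheses of Theorem 1 one at a time.

**Weights That Avoid the Records.** Restricting SMOTE's coefficient to $[\eta,1-\eta]$, with $0<\eta<1/2$, violates Assumption 2. The weight laws are still polyhedral, and there are finitely many for each $n$. Theorem 1 therefore leaves only finitely many candidate tables. The same holds for extrapolation with a coefficient uniform on $[-\eta,1+\eta]$.

Some condition on the support is necessary. Let $\nu$ be uniform on an $(n-1)$-dimensional ball in $\Delta_n$ centered at the barycenter. Every orthogonal matrix $g$ that fixes the all-ones vector preserves $\nu$, so $P_{\nu,gX}=P_{\nu,X}$. For $n\ge3$ and distinct records, this gives a continuum of indistinguishable tables. The output law depends only on the mean and covariance, as in condensation [1].

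**Uncountably Many Laws.** Take the Delaunay triangulation of the records, pick a simplex with probability proportional to its volume, and sample uniformly from it. The weights reach every record, but the output is uniform on the convex hull. Moving an interior record changes nothing. So Assumption 1 cannot be dropped.

**Nongeneric Columns.** In dimension one, the same rule gives the uniform law on $[0,3]$ for both $(0,1,3)$ and $(0,2,3)$. It uses only two weight laws to do so. So the exceptional set can be nonempty even for finite families.

**Larger Competitors.** The uniform law on a segment is also an equal mixture of the uniform laws on its two halves. So the condition $n'\le n$ is needed.

**Geometric SMOTE.** G-SMOTE [9], one of the region-based variants named in [10], falls outside our definition of an interpolator. For deformation factor less than one, its output law is a finite mixture of *ellipsoidal components*. By this we mean densities that:

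- vanish outside a solid ellipsoid centered at a seed record;
- are constant on each of the finitely many cells into which some hyperplanes cut that ellipsoid;
- are positive on a cell that borders a relatively open piece of its surface.

A direct argument handles this case, with no genericity assumption.

**Proposition 1.** *For $d\ge2$, a finite mixture of ellipsoidal components with positive mixing probabilities determines the set of their centers. This remains true after convolution with a known noise law.*

*Proof.* Remove the noise as in Step 1 of Theorem 1. Let $\Sigma$ be the set of points that have no neighborhood on which the density is almost everywhere constant. It lies in the union of the finitely many ellipsoid surfaces and hyperplanes.

An ellipsoid surface meets any hyperplane, and any different ellipsoid surface, in a relatively nowhere dense set. So the surface of each component has a relatively open piece that borders a positive cell and meets none of the other surfaces or hyperplanes. On crossing this piece outwards, all components with that ellipsoid drop to zero, at least one from a positive value. The other components do not change. Hence the piece lies in $\Sigma$.

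No other ellipsoid surface can share a relatively open piece with $\Sigma$. Thus $\Sigma$ determines the ellipsoids, and so their centers. ∎

## 7 Conclusion

Collinearity makes SMOTE's leakage easy to exploit, but the leakage does not depend on it. For every interpolator with a known countable family of reaching weight laws, one generic column makes the real table the unique smallest explanation of the output distribution. For smooth local weights and i.i.d. data in fixed dimension, the oversampling ratio needed to exploit this does not grow with the dataset. In the same setting, the noise needed to prevent reconstruction grows as a power of $\log r$.

**Limitations and Future Work.** Theorem 1 gives no uniform sample bound and no efficient algorithm. It does not cover weights that vary continuously with the data, such as Avatar's inverse-distance weights. Section 6 shows that no theorem can cover all such rules.

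The constants and exponents in Theorem 2 grow with $d$ and $k$. We report no experiments and do not claim that VertexScan succeeds at the oversampling ratios used in practice. Theorem 3 is an average-case guarantee against reconstruction and is not a differential privacy guarantee.

Two questions remain open. One is whether the factor $(\log r)^{1/d}$ between Theorems 2 and 3 can be removed for local interpolators. The other is whether Theorem 2 extends to arbitrary reaching weights on neighborhoods.

**Ethics Statement.** This work is mathematical and uses no personal data.

## Appendix A: Proof of the Vertex Expansion

For a face $K$ of $\Delta_s$, let $\mathcal I_K(G)=\int_KG(w)e^{\mathrm it\,a\cdot w}\,dw$. The measure is Lebesgue measure in all but one of the coordinates of $K$, and it is a unit mass when $K$ is a vertex. Let $j\ne l$ be vertices of $K$, and let $\partial$ be the derivative in the direction $e_j-e_l$. Integration by parts in this direction gives
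$$\mathcal I_K(G)=\frac{\mathcal I_{K\setminus l}(G)-\mathcal I_{K\setminus j}(G)-\mathcal I_K(\partial G)}{\mathrm it(a_j-a_l)}.\tag{6}$$

Suppose $K$ has dimension $q$. Each use of (6) gains a factor at most $(t\gamma)^{-1}$, and either lowers the dimension by one or adds a derivative. Using it $q$ times on every term gives
$$\mathcal I_K(G)=O\big(\|G\|_{C^q}(t\gamma)^{-q}\big).\tag{7}$$

We prove by induction on $q$ that
$$\mathcal I_K(G)=\sum_{j\in K}\frac{G(e_j)\,e^{\mathrm ita_j}}{\prod_{l\in K\setminus j}\mathrm it(a_j-a_l)}+O\big(\|G\|_{C^{q+1}}(t\gamma)^{-q-1}\big).$$
For $q=0$ the formula is exact. For $q\ge1$, use (6). By (7), the term containing $\partial G$ has the size of the stated error. So do the errors from the two facets, by induction.

The main term of each facet is the divided difference of the values $G(e_j)e^{\mathrm ita_j}$ at the nodes $\mathrm ita_j$. By the usual recursion for divided differences, the two facet terms combine into the main term for $K$. Taking $K=\Delta_s$ proves Lemma 3. ∎

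## Appendix B: Proof of the Noise Bound

Constants $C$ in this appendix depend only on $d$. Adding more noise is post-processing, so we may assume $\sigma=C_0\delta^{-1/d}J^{1/2+1/d}$, with $C_0$ a large constant. We approximate every possible output law by a member of one small finite set.

**Moment matching.** Split the cube into cubical cells of diameter at most $\sigma R$, where $R^2=J/10$. Let $G$ be the conditional law of $P_X$ on a cell. By Carathéodory's theorem, there is a law $G'$ on the closed cell with at most $J^d$ atoms and the same moments of order less than $J$.

Rescale so that $\sigma=1$, put the origin at the common mean, and let $\phi$ be the standard Gaussian density. Jensen's inequality gives $G'*\phi\ge e^{-R^2/2}\phi$. Therefore
$$\begin{aligned}\mathrm{KL}(G*\phi\,\|\,G'*\phi)&\le e^{R^2/2}\int\frac{(G*\phi-G'*\phi)^2}{\phi}\\&=e^{R^2/2}\iint e^{x\cdot x'}\,d(G-G')(x)\,d(G-G')(x')\\&\le4e^{R^2/2}\sum_{j\ge J}\frac{R^{2j}}{j!}\ \le\ 8e^{-J}\ \le\ \frac{\delta}{4r}.\end{aligned}$$
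Here we used $j!\ge(j/e)^j$. Make this replacement in every cell, keeping the cell masses. By joint convexity of the divergence, the same bound holds for the whole law. The total number of atoms can be taken to be a fixed number $M$ with
$$M\le CJ^d\Big(1+\frac{n}{(\sigma\sqrt J)^d}\Big)=CJ^d+\frac{C\delta n}{C_0^dJ}.$$

**Rounding.** Put $\beta=\delta/(4(d+2)r)$. Move each atom by at most $\beta\sigma$ to a fixed grid, and increase the noise variance to $(1+\beta)\sigma^2$. Round each atom's weight up to a multiple of $\beta/M$, and renormalize.

Completing the square shows that each old Gaussian density is pointwise at most $(1+\beta)^{d/2}e^{\beta/2}$ times the new one. Each old weight is at most $1+\beta$ times the new one. So the old mixture density is at most $e^{(d+2)\beta}$ times the new one. The rounded mixture $\tilde P$ therefore satisfies
$$\mathrm{KL}\big(P_X*N(0,\sigma^2I)\,\big\|\,\tilde P\big)\le\frac{\delta}{2r}.$$

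Each atom has at most $(C\sqrt J/\beta)^d$ possible rounded positions for its cell, and there are at most $(C/\beta)^M$ rounded weight vectors. Since $\log(1/\beta)\le CJ$, the number $N$ of possible rounded mixtures satisfies
$$\log N\le CMJ\le CJ^{d+1}+C\delta n/C_0^d\le\delta n/2.$$
The last step holds for large $C_0$, by the hypothesis on $n$.

**Information and recall.** Let $\bar P$ be the average of the $N$ product measures $\tilde P^{\otimes m}$. Then
$$I(X;Y)\le\sup_X\ \mathrm{KL}\big(\mathrm{Law}(Y\mid X)\,\|\,\bar P\big)\le\log N+m\cdot\frac{\delta}{2r}\le\delta n.$$

The records are independent, so $\sum_iI(x_i;Y)\le I(X;Y)$. If $x_i$ were independent of $Y$, the returned list would come within $\varepsilon$ of it with probability at most $2n\cdot(\lambda/n)\,\omega_d\varepsilon^d$. By Pinsker's inequality, the true probability exceeds this by at most $\sqrt{I(x_i;Y)/2}$. Averaging over $i$ and using the concavity of the square root proves Theorem 3. ∎
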